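# Asymptotically Optimal Timing of Moving Target Defense Under Information Leakage: A Capacity Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving target defense (MTD) aims to make reconnaissance obsolete. Yet in the Markov Stackelberg models that optimize where and when to migrate, the attacker is simply given the previous configuration and makes one guess. We study the game in which the attacker asks one question of its choice about the current configuration in every time slot. The answer passes through a discrete memoryless channel of capacity $C>0$. Migration costs and attack time distributions depend on the configuration, each exploit works on one configuration, and the defender receives no feedback but may use any randomized schedule.

We show that the optimal time-average cost is asymptotically the solution $g^*$ of one spectral radius equation, capped at 1. The relative error vanishes, uniformly in the number of configurations, when the smallest migration cost is large compared with $g^*\ln(2/g^*)$. For migration costs of any size that satisfy the triangle inequality, we also find the sharp threshold on the budget needed for a vanishing fraction of compromised time. Both results hold whether the attacker sees all migration times and past configurations or none of them.

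## I. Introduction

Moving target defense changes a system so that what an attacker has learned goes out of date. The attacker, however, keeps learning. Remote side channels reveal the layout of diversified code [1], and response latency alone can fingerprint a configuration [2]. MTD is thus a race in which the defender pays to create uncertainty and the attacker removes it at some rate. Zhuang et al. [3] posed the problems of where and when to move, and hypothesized that greater configuration entropy gives a more effective defense.

Stackelberg games have made these problems precise, first for i.i.d. strategies [4] and then for Markov strategies [5]. Li and Zheng [6] added timing. In their game, a move from $i$ to $j$ costs $m_{ij}$ and exploiting $j$ takes a random time $a_j$. The defender chooses a transition matrix and a defense period for each previous configuration.

That game leaves out the race. Its attacker guesses once per period and learns nothing during the period. Suppose there are $n$ identical configurations with migration cost $m$ and attack time $a<nm$. Uniform sampling with period $\tau$ then costs $(m+(\tau-a)^+/n)/\tau$, so the model favors the longest period allowed. The model also reveals every past configuration to the attacker, and it forbids the period to depend on the new configuration. Adding probes and lifting these restrictions gives a partially observed stochastic game with an average cost objective.

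In this paper, we solve that game to first order. Let $q_j(g)$ be the $g$-quantile of $a_j$, and let $b_j(g)$ be the mean of the lowest $g$-fraction of its distribution. With $\rho$ denoting the spectral radius, the governing equation is

$$\rho\Big(\big[e^{C(b_j(g)-m_{ij}/g)}\big]_{i,j}\Big)=1. \tag{1}$$

At its root $g^*$, the Perron vector turns this matrix into a Markov chain $\hat p$. The ideal period after a move from $i$ to $j$ is

$$\hat\tau_{ij}=\frac{\ln(1/\hat p_{ij})}{C}+q_j(g^*).$$

The defender should stay for the time needed to leak the surprisal of its move, plus a quantile of the attack time.

Our contributions are as follows.

- We prove that the value of the game is $(1+o(1))g^*$, with $g^*$ capped at 1, when $\min m_{ij}\gg g^*\ln(2/g^*)$ (Theorem 1). The costs need not be symmetric or metric.
- We show that in this regime, if $g^*<1$, a stationary strategy of the form used in [6] is asymptotically optimal among all schedules. In the probing model, therefore, memory, periods that depend on the new configuration, and secrecy of the past bring no first-order gain.
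- Under the triangle inequality, with no condition on the size of the costs, we determine the critical migration budget for vanishing compromise (Theorem 2). The proof uses a new attack that tracks the system without identifying its path.

The upper bounds hold for any restricted set of probes. The lower bounds use the attacker's freedom to choose its probes.

Section II discusses earlier work and Section III defines the game. Sections IV and V prove the two theorems. Section VI gives examples, and Section VII concludes.

## II. Related Work

The closest game models are [6] and its extension to several attacker types [7]. Both use value iteration against an attacker that chooses one attack per period. Probing attacks on particular randomization schemes are analyzed in [8], [9], without optimizing over a migration cost matrix. Letting the attacker choose what is leaked, subject to a rate limit, follows the continual leakage model of cryptography [10].

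Several of our tools come from information theory. With deterministic attack times, (1) and the chain $\hat p$ have the form of Shannon's capacity equation and maximum entropy source for a finite-state noiseless channel [11]. Proposition 1 adapts the strong converse for channels with feedback [12]. The analysis of posterior log-odds goes back to Burnashev [13]. Comparisons between entropy production and capacity also underlie data-rate theorems for linear systems [14].

Noisy search for a target with constant or piecewise constant velocity is studied in [15], [16]. Closer to our setting, Emamjomeh-Zadeh et al. [17] and Gao et al. [18] bound the mistakes made in tracking a target on a graph. Their bound is the description length of the target's *path* divided by the channel capacity. Proposition 3 is a bound of this type for general channels, obtained with a fixed-share filter [19]. Such bounds cannot give Theorem 2: graphs with equally many paths can have very different thresholds (Section VI). The count of overdue slots in Section V is an instance of Pliss's lemma [20].

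## III. MTD Game Model and Problem Formulation

### A. System Model

**System Configurations:** The configuration set $S$ is finite, with $n=|S|$. A migration from $i$ to $j$ is instantaneous and costs $m_{ij}>0$. The case $i=j$ is a recovery. Time is divided into slots $t=1,2,\dots$, and $x_t$ is the configuration in slot $t$. The initial configuration $x_0$ and all parameters are public.

| Symbol | Meaning |
|---|---|
| $m_{ij}$ | cost of migrating from $i$ to $j$ |
| $a_j$ | attack time of configuration $j$ |
| $q_j,\ b_j$ | quantile and lower-tail mean of $a_j$ |
| $W,\ C$ | probe channel and its capacity in nats |
| $p_{ij},\ \tau_i$ | transition probabilities and periods |
| $g^*$ | cost given by (1), capped at 1 |
| $R(\delta)$ | critical budget at security parameter $\delta$ |

**Defense Model:** A *schedule* specifies the slots that begin with a migration, and the destinations. Slot 1 begins with one. The migrations divide time into *periods*. Attacks are stealthy, so a defense strategy is an arbitrary probability distribution over schedules.

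A strategy is *stationary* if it has the form used in [6]. On leaving $i$, it moves to $j$ with probability $p_{ij}$ and stays there for $\tau_i\ge1$ slots, where $\tau_i$ does not depend on $j$.

**Attack Model:** Fix a memoryless channel $W$ with finite alphabets and capacity $C>0$. In slot $t$, the attacker chooses a *probe* $c_t$, which is any map from $S$ to the input alphabet. It observes $y_t\sim W(\cdot\mid c_t(x_t))$ and then chooses a *target* $\hat s_t\in S$. The slot is a *hit* if $\hat s_t=x_t$ and a *miss* otherwise.

Each period in configuration $j$ has an independent copy of the attack time $a_j$, a positive integer with finite mean. The system is compromised in all slots of the period after the $a_j$-th hit of that period. Against a stationary strategy, keeping target $j$ for a whole period earns $p_{ij}\mathbb E(\tau_i-a_j)^+$, as in [6].

**Information:** An *informed* attacker knows the defense strategy. It is told of each migration when it happens, together with all earlier configurations. After each slot it also learns whether it scored a hit and whether the system is compromised. A *blind* attacker observes only the outputs $y_t$.

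### B. Defender's Problem

Let $\mathrm{Mig}(T)$ be the migration cost and $\mathrm{Loss}(T)$ the number of compromised slots up to slot $T$. The *migration rate* is $\limsup_T\mathbb E\,\mathrm{Mig}(T)/T$, and the *compromised fraction* is $\limsup_T\mathbb E\,\mathrm{Loss}(T)/T$. For a defense $\mu$ and an attack $\pi$, put

$$J(\mu,\pi)=\limsup_{T\to\infty}\frac{\mathbb E[\mathrm{Mig}(T)+\mathrm{Loss}(T)]}{T},$$

$$\underline V=\sup_{\pi\text{ blind}}\ \inf_\mu J(\mu,\pi),\qquad \overline V=\inf_\mu\ \sup_{\pi\text{ informed}}J(\mu,\pi).$$

Then $\underline V\le\overline V$. The value for any intermediate attacker, under either order of commitment, lies between them.

## IV. Optimal MTD Strategies

### A. The Cost Formula

For $0<s<1$ and $0<g\le1$, define

$$q_j(s)=\min\{u:\Pr(a_j\le u)\ge s\},\qquad b_j(g)=\frac1g\int_0^g q_j(s)\,ds.$$

Since $\mathbb E(u-a_j)^+=\int_0^1(u-q_j(s))^+ds$, we have

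$$\mathbb E(u-a_j)^+\ge g\,(u-b_j(g)), \tag{2}$$

with equality if $g<1$ and $u=q_j(g)$.

Let $K(g)$ be the matrix in (1). Its entries are continuous and strictly increasing in $g$, and they vanish as $g\to0$. We may therefore define

$$g^*=\max\{g\in(0,1]:\rho(K(g))\le1\},\qquad N=\frac{\min_{i,j}m_{ij}}{g^*}.$$

Thus $N$ is the number of slots needed to pay for the cheapest migration at rate $g^*$.

**Theorem 1.** *There is a constant $\kappa$, depending only on $W$, such that every system with $N\ge\kappa\ln(2/g^*)$ satisfies*

$$\Big(1-\frac{\kappa}{\sqrt N}\Big)g^*\le\underline V\le\overline V\le\Big(1+\kappa\sqrt{\frac{\ln(N/g^*)}{N}}\Big)g^*.$$

*If $g^*<1$, a stationary strategy guarantees the upper bound.*

For example, if each migration costs at least as much as one compromised slot, then $N\ge1/g^*$. The relative error is then $O(\sqrt{g^*\ln(1/g^*)})$ as $g^*\to0$.

In the proof, write $g=g^*$, $b_j=b_j(g)$, $K=K(g)$ and $\rho=\rho(K)$. Take $\kappa$ large enough that $N\ge4$. Let $v>0$ satisfy $Kv=\rho v$, and set

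$$\hat p_{ij}=\frac{K_{ij}v_j}{\rho v_i},\qquad \ell_{ij}=\ln\frac1{\hat p_{ij}},\qquad h_i=\frac{\ln v_i}{C}.$$

The matrix $\hat p$ is stochastic, and

$$\ell_{ij}/C+b_j\le m_{ij}/g+h_i-h_j. \tag{3}$$

Equality holds if $g<1$, because then $\rho=1$.

### B. What Probes Can Reveal

Let $P_0$ be a capacity-achieving input distribution and $Q$ its output distribution. We use the classical fact that $D(W(\cdot|u)\,\|\,Q)\le C$ for every input $u$ [21, Thm. 4.5.1]. In particular, $Q(y)>0$ for every output that can occur. Put $f(u,y)=W(y|u)/Q(y)$. Fix $B\ge1$ such that $f\le B$, and $|\ln f|\le B$ wherever $f>0$. Note that $C\le B$.

We also use the Azuma–Hoeffding inequality [22]. If $X_1,\dots,X_k$ lie in an interval of length $b$ and have conditional means at most $c$, then for $\gamma>0$,

$$\Pr\Big(\max_{t\le k}\sum_{s\le t}(X_s-c)>\gamma\Big)\le e^{-2\gamma^2/(kb^2)}. \tag{4}$$

Consider a period of fixed length $\tau$ whose configuration is freshly drawn from a distribution $p$. Given integers $q_j\ge1$, call a hit on $j$ *early* if it occurs in the first $\tau-q_j$ slots. Without an early hit, a period in $j$ has at most $(q_j-a_j)^+$ compromised slots.

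**Proposition 1.** *Suppose that $\gamma>0$ and $p_je^{C(\tau-q_j)}\le e^{-2\gamma}$ for all $j$. Given any past, an informed attacker scores an early hit with probability at most*

$$\tau e^{-\gamma}+e^{-\gamma^2/(2B^2\tau)}.$$

*Proof.* Condition on the past and on the attacker's coins. Replace its feedback in this period by "no hit, no compromise." This does not change the time of the first hit, and it makes the probes and targets functions of the outputs alone.

Number the slots of the period $1,\dots,\tau$. Let $\Pr_j$ be the law of the outputs in configuration $j$. The log-likelihood ratio of the first $t$ outputs with respect to $Q^t$ is $L_t=\sum_{s\le t}\ln f(c_s(j),y_s)$. Its increments lie in $[-B,B]$ and have conditional means at most $C$. By (4), $L_t\le Ct+\gamma$ for all $t\le\tau$, except with probability $e^{-\gamma^2/(2B^2\tau)}$.

For $t\le\tau-q_j$, a change of measure gives

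$$p_j{\Pr}_j(\hat s_t=j,\ L_t\le Ct+\gamma)\le p_je^{Ct+\gamma}Q^t(\hat s_t=j)\le e^{-\gamma}Q^t(\hat s_t=j).$$

The sum of the right side over all $j$ and all $t\le\tau$ is $\tau e^{-\gamma}$. ∎

The next proposition is used in both of our attacks.

**Proposition 2.** *Fix $z_0\in S$ and a nonnegative vector $\alpha$ on $S$ of total mass at most 1. Draw independent labels $\xi(z)\sim P_0$, and then $y\sim W(\cdot|\xi(z_0))$. Put*

$$Z=1+\sum_z\alpha(z)\big(f(\xi(z),y)-1\big),\qquad G=\ln f(\xi(z_0),y)+1-Z.$$

*Then $Z/f(\xi(z_0),y)\le e^{-G}$, $\ |G|\le2B$, and $\mathbb EG\ge C-B\alpha(z_0)$.*

*Proof.* The first claim is $Z\le e^{Z-1}$. The second follows from $0\le Z\le B$. For $z\ne z_0$, the label $\xi(z)$ is independent of $y$, so $\mathbb Ef(\xi(z),y)=1$. Hence $\mathbb EZ\le1+B\alpha(z_0)$. Finally, $\mathbb E\ln f(\xi(z_0),y)=C$. ∎

### C. The Defense Strategy

*Proof of the upper bound in Theorem 1.* If $g=1$, the defender never migrates after slot 1 and pays at most 1 per slot in the long run.

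Assume $g<1$. Put $q_j=q_j(g)$ and $\hat\tau_{ij}=q_j+\ell_{ij}/C\ge1$. Equality in (2) and (3) gives, for every pair $i,j$,

$$m_{ij}+\mathbb E(q_j-a_j)^+=g\,(\hat\tau_{ij}+h_j-h_i). \tag{5}$$

We first remove the dependence of the period on $j$. Since $\sum_{k\ge1}1/(k(k+1))=1$, each $i$ has an integer $k=k_i\ge1$ such that $\{j:\lfloor\hat\tau_{ij}\rfloor=k\}$ has probability at least $1/(k(k+1))$ under $\hat p_{i\cdot}$. Let $p_{i\cdot}$ be $\hat p_{i\cdot}$ conditioned on this set. Then

$$p_{ij}\le2k_i^2\,\hat p_{ij},\qquad k_i\le\hat\tau_{ij}<k_i+1\ \text{ whenever }p_{ij}>0. \tag{6}$$

Next we subtract a safety margin. Define

$$\lambda(k)=\ln\frac{2k^2}{g},\qquad \gamma(k)=\lambda(k)+B\sqrt{2k\lambda(k)},\qquad \Delta(k)=\frac{2\gamma(k)+\lambda(k)}{C},$$

and let $\tau_i=\max\{1,\lfloor k_i-\Delta(k_i)\rfloor\}$.

A period of length 1 has no loss. If $\tau_i>1$, then with $k=k_i$,

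$$p_{ij}e^{C(\tau_i-q_j)}\le2k^2e^{C(\tau_i-k)}\le e^{-2\gamma(k)}.$$

By Proposition 1, an early hit has probability at most $(k+1)e^{-\lambda(k)}\le g/k$. It causes at most $k$ compromised slots, so it adds at most $g$ to the expected loss. In both cases, (5) shows that the period following $i$ has conditional expected cost at most

$$g\Big(k_i+2+\sum_jp_{ij}h_j-h_i\Big).$$

The configurations form a finite Markov chain that the attacker cannot influence. Let bars denote averages under the stationary distribution of a recurrent class. The $h$ terms cancel in such an average. By the ergodic theorem, $J$ is at most the largest value of $g(\bar k+2)/\bar\tau$ over these classes.

Averaging (5) gives $\bar k\ge N-1\ge N/2$. The function $\Delta$ is concave on $[1,\infty)$, so $\bar\tau\ge\bar k-\Delta(\bar k)-1$. Put $\varepsilon^2=\ln(N/g)/N$. Since $\lambda(k)/k$ decreases for $k\ge2$, we have $\lambda(\bar k)/\bar k\le4\varepsilon^2$. Hence

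$$\frac{\Delta(\bar k)+3}{\bar k}=O(\varepsilon+\varepsilon^2),$$

with a constant depending only on $W$. The hypothesis makes $\varepsilon$ as small as we wish when $\kappa$ is large. Thus $(\bar k+2)/\bar\tau\le1+O(\varepsilon)$. ∎

### D. A Matching Attack

Put $\Lambda=\sqrt N\ge2$ and $\eta=e^{-2\Lambda}$.

> **Algorithm 1: Filtering attack.** Start with $w$ equal to the point mass at $x_0$. In each slot:
> 1. Set $\tilde w=(1-\eta)w+\eta\,w\hat p$.
> 2. Draw independent labels $\xi(z)\sim P_0$, use the probe $\xi$, and observe $y$.
> 3. Target a maximizer of $\tilde w$.
> 4. Let $w$ be the probability vector proportional to $\tilde w(z)f(\xi(z),y)$.

**Proposition 3.** *For every schedule, the expected number of misses up to slot $T$ is at most*

$$\frac1C\Big(\sum(\ell_{ij}+3\Lambda)+\frac{5B^2T}{\Lambda}\Big),$$

*where the sum is over the migrations $i\to j$ up to slot $T$.*

*Proof.* The case $n=1$ is trivial. Otherwise, define the log-odds against the true configuration at three moments in slot $t$:

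$$U=\ln\frac{1-w(x_{t-1})}{w(x_{t-1})},\qquad \tilde U=\ln\frac{1-\tilde w(x_t)}{\tilde w(x_t)},\qquad U'=\ln\frac{1-w'(x_t)}{w'(x_t)}.$$

Here $w$ is the vector before the slot and $w'$ is the vector after it. The value $-\infty$ is allowed. We use the potential

$$\phi(u)=\int_{-\infty}^u\min\{1,(1+s/\Lambda)^+\}\,ds.$$

It vanishes for $u\le-\Lambda$ and satisfies $u^+\le\phi(u)\le u^++\Lambda/2$. Its derivative lies in $[0,1]$, is $(1/\Lambda)$-Lipschitz, and equals 1 for $u\ge0$.

**Case 1: no migration.** Here $e^{\tilde U}\le(e^U+\eta)/(1-\eta)$, so $\tilde U\le\max\{U,-\Lambda\}+e^{-\Lambda}+2\eta$. Thus $\phi(\tilde U)\le\phi(U)+3/\Lambda$.

**Case 2: a migration $i\to j$.** Here $\tilde w(j)\ge\eta\hat p_{ij}w(i)$, so $\tilde U^+\le2\Lambda+\ell_{ij}+U^++\ln2$. Thus $\phi(\tilde U)\le\phi(U)+\ell_{ij}+3\Lambda$.

Now apply Proposition 2 with $z_0=x_t$ and with $\alpha$ equal to $\tilde w$ conditioned on $S\setminus\{x_t\}$. It gives $U'\le\tilde U-G$ with $\mathbb EG\ge C$. By Taylor's formula, given the past,

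$$\mathbb E\phi(U')\le\phi(\tilde U)-C\phi'(\tilde U)+2B^2/\Lambda.$$

A miss implies $\tilde w(x_t)\le1/2$ and hence $\phi'(\tilde U)=1$. The potential starts at 0 and is nonnegative, so summing over the slots proves the claim. ∎

*Proof of the lower bound in Theorem 1.* Fix a schedule and truncate it at $T$. Algorithm 1 is blind, so its hits are independent of the attack times. A period in $j$ with $H$ hits has at least $(H-a_j)^+$ compromised slots. By (2), its expected loss is at least $g(\mathbb EH-b_j)$.

Proposition 3 now gives

$$\mathbb E\,\mathrm{Loss}(T)\ge g\Big(T-\frac{5B^2T}{C\Lambda}-\sum\Big(\frac{\ell_{ij}}C+b_j+\frac{3\Lambda}C\Big)\Big).$$

We bound the sum by (3), whose $h$ terms telescope. There are at most $\mathrm{Mig}(T)/(gN)$ migrations. Therefore

$$\mathbb E\,\mathrm{Loss}(T)+\Big(1+\frac3{C\sqrt N}\Big)\mathrm{Mig}(T)\ge gT\Big(1-\frac{5B^2}{C\sqrt N}\Big)-g(\max h-\min h).$$

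Averaging over the schedule and letting $T\to\infty$ yields $\underline V\ge g\,(1-8B^2/(C\sqrt N))$. ∎

Algorithm 1 does not adapt its probes, and the proof needs only pairwise independence of the labels within a slot. A passive side channel with fresh, known labels of this kind is therefore already a worst case, to first order.

## V. The Critical Migration Budget

Theorem 1 requires each migration to pay for many slots. Fine-grained defenses may migrate every few probes. The timing and route of the moves then carry a large share of the path's entropy, and it is no longer clear that hiding them is useless.

We now drop the condition on $N$ and assume instead the triangle inequality

$$m_{ik}\le m_{ij}+m_{jk}\qquad\text{for all }i,j,k. \tag{7}$$

It holds whenever a migration may be carried out through instantaneous intermediate migrations. Symmetry is not required.

### A. The Threshold

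Fix $0<\delta<1$ and write $q_j=q_j(\delta)$. For $R>0$, define

$$A_{ij}=e^{C(q_j-m_{ij}/R)},\qquad (F_Rv)_i=\max\Big\{\max_jA_{ij}v_j,\ \delta\sum_jA_{ij}v_j\Big\}.$$

The first term describes moving before an exploit can finish. The second describes moving before the probes can identify the destination.

**Proposition 4.** *There is a unique $R=R(\delta)$ for which $F_R$ has a positive fixed point. It is the largest $R$ for which the linear inequalities $F_Rv\le v$ have a positive solution, and it is nonincreasing in $\delta$.*

*Proof.* The map $F_R$ is continuous, monotone and homogeneous, and it sends nonzero nonnegative vectors to positive ones. Brouwer's theorem on the simplex gives $v>0$ with $F_Rv=\nu v$.

Any other positive vector $v'$ can be scaled so that $v'\ge v$ with equality in some coordinate. That coordinate shows that $F_Rv'\le\nu'v'$ implies $\nu\le\nu'$. So $\nu$ is the least such $\nu'$.

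Consequently $\nu$ is monotone and homogeneous in $A$, and hence continuous and strictly increasing in $R$. Also $A_{ii}\le\nu\le n\max A_{ij}$. Thus $\nu\to0$ as $R\to0$, and $\nu>1$ for large $R$, which proves the first two claims. The last holds because $F_R$ is nondecreasing in $\delta$. ∎

**Theorem 2.** *For every $W$ and $0<\epsilon<1$, there is a constant $\kappa$ such that the following holds for every system satisfying (7) and every $0<\delta<1$.*

*(a) Some stationary strategy has migration rate at most $(1+\epsilon)R(\delta)$ and compromised fraction at most $\kappa\delta^{1/\kappa}$ against every informed attacker.*

*(b) Some blind attacker achieves a compromised fraction of at least $\delta^{13/\epsilon}/\kappa$ against every strategy with migration rate at most $(1-\epsilon)R(\delta)$.*

The constant does not depend on $n$, the costs or the attack times. This gives a sharp threshold for any sequence of systems.

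**Corollary 1.** *Consider systems $r=1,2,\dots$ satisfying (7), with a common channel and budgets $\bar R_r>0$ on the migration rate. Put*

$$\chi=\lim_{\delta\to0}\ \limsup_{r\to\infty}\ R_r(\delta)/\bar R_r.$$

*If $\chi<1$, stationary strategies within budget make the compromised fraction tend to 0 against informed attackers. If $\chi>1$, no strategies within budget do so, even against blind attackers.*

*Proof.* If $\chi<1$, choose $\epsilon$ with $(1+\epsilon)\chi<1$. Apply (a) for large $r$, with $\delta_r\to0$ slowly enough. If $\chi>1$, some fixed $\delta$ and $\epsilon$ satisfy $\bar R_r\le(1-\epsilon)R_r(\delta)$ infinitely often, and (b) applies. ∎

For the proof of Theorem 2, let $R=R(\delta)$ and let $v$ be a positive fixed point. We redefine

$$h_i=\frac{\ln v_i}C,\qquad \ell_{ij}=\ln\frac{v_i}{A_{ij}v_j},\qquad \hat\tau_{ij}=q_j+\frac{\ell_{ij}}C=\frac{m_{ij}}R+h_i-h_j. \tag{8}$$

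The fixed point equation says that for every $i$,

$$\min_j\ell_{ij}\ge0,\qquad \delta\sum_je^{-\ell_{ij}}\le1, \tag{9}$$

and that at least one of these is an equality.

### B. Defending Above the Threshold

*Proof of Theorem 2(a).* We define the action at $i$ according to which equality holds.

**Case 1: $\ell_{ij}=0$ for some $j$.** Move to $j$ and set $\tau_i=q_j$. A compromise requires $a_j<q_j$, which has probability less than $\delta$.

**Case 2: $\hat p_{ij}=\delta e^{-\ell_{ij}}$ is a probability vector.** Choose $k$ and $p_{i\cdot}$ as in (6), and set $\tau_i=\lceil(k+1)/(1+\epsilon)\rceil$. Then $\tau_i\le2k$ and $\tau_i\le k-\epsilon k/2+2$, so

$$p_{ij}e^{C(\tau_i-q_j)}\le2k^2\delta\,e^{2C-C\epsilon k/2}.$$

We may assume that $\delta$ is below a constant depending on $W$ and $\epsilon$, since otherwise the claimed loss bound is trivial for large $\kappa$. The right side is then at most $e^{-2\gamma}$ for every $k$, where

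$$\gamma=\tfrac14\ln(1/\delta)+\tfrac18C\epsilon k,\qquad\text{so that}\quad \gamma^2\ge\tfrac18C\epsilon k\ln(1/\delta).$$

A compromise requires either $a_j<q_j$ or an early hit. By Proposition 1, its probability is at most

$$\delta+2ke^{-C\epsilon k/8}\,\delta^{1/4}+\delta^{C\epsilon/(32B^2)}\le\kappa\delta^{1/\kappa}.$$

In both cases the expected loss in the period is at most $\kappa\delta^{1/\kappa}\tau_i$. Every move that is used also satisfies $\hat\tau_{ij}\le(1+\epsilon)\tau_i$. Summing (8) along the schedule bounds the migration rate by $(1+\epsilon)R$. ∎

### C. Attacking Below the Threshold

Below the threshold, the path may still have more entropy than the channel can carry. Our attacker therefore asks about a *proxy*, a likely candidate close to the current configuration. The proxy may change as the system moves, but only to a candidate with an equal or better score. Earlier answers thus keep their value.

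Set

$$\theta=1+\frac\epsilon4,\quad \beta=1-\frac\epsilon2,\quad \eta=\frac{\epsilon C}{24B},\quad \sigma=\frac{\epsilon^2}{16},\quad L=\ln\frac1{\eta\delta}.$$

Let $d(z,x)=\ell_{zx}$ for $z\ne x$, and $d(x,x)=0$. From (7)–(9),

$$0\le d(z,j)\le d(z,i)+Cq_i+\ell_{ij}. \tag{10}$$

For a nonzero vector $w\ge0$ of mass at most 1, define

$$\Phi(w,x)=\min_z\Big\{\ln\frac1{w(z)}+\theta\,d(z,x)\Big\}.$$

The proxy $z(w,x)$ is a minimizer, with ties broken in a fixed order. The *spread* of $w$ is the vector

$$\tilde w(x)=\min\Big\{\eta,\ (1-\eta)w(x)+\eta\delta\sum_zw(z)e^{-\ell_{zx}}\Big\}.$$

It is positive and, by (9), has mass at most 1.

> **Algorithm 2: Proxy attack.** Let $w_0$ be the point mass at $x_0$. In slot $t$:
> 1. Draw independent labels $\xi(z)\sim P_0$. Use the probe $c_t(x)=\xi(z(\tilde w_{t-1},x))$ and observe $y$.
> 2. Set $w_t(z)=\tilde w_{t-1}(z)f(\xi(z),y)/Z$, where $Z$ is as in Proposition 2 with $\alpha=\tilde w_{t-1}$.
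> 3. If no exploit is running, launch at most one, choosing $x$ with probability $\sigma\tilde w_t(x)/q_x$. This exploit targets $x$ in slots $t,\dots,t+q_x-1$. When no exploit runs, the target is arbitrary.

Step 2 keeps the mass at most 1. Fix a schedule and write $\Phi_t=\Phi(w_t,x_t)$, so that $\Phi_0=0$. If slot $t$ begins with a migration $i\to j$, let

$$D_t=\theta\ell_{ij}+\min\{\theta Cq_i,\ L\}.$$

Otherwise let $D_t=0$.

**Proposition 5.** *We have $\tilde w_t(x_t)\ge e^{-L-\Phi_t}$ for $t\ge0$. For $t\ge1$,*

$$\Phi_t\le\max\{\Phi_{t-1},\,10L/\epsilon\}+2\eta+D_t-G_t,$$

*where $|G_t|\le2B$ and $G_t$ has conditional mean at least $C-B\eta$.*

*Proof.* Let $w=w_{t-1}$, $i=x_{t-1}$ and $z=z(w,i)$. Then $\tilde w(i)\ge\eta\delta\,w(z)e^{-d(z,i)}$. Indeed, the right side is at most the cap $\eta$, and for $z=i$ we use $1-\eta\ge\eta\delta$. Hence

$$\ln\frac1{\tilde w(i)}\le L+\ln\frac1{w(z)}+d(z,i)\le L+\Phi_{t-1}, \tag{11}$$

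which is the first claim. For the second, we begin with the effect of spreading.

**Case 1: $w(z)\le\eta$.** Then $\tilde w(z)\ge(1-\eta)w(z)$, so $\Phi(\tilde w,i)\le\Phi_{t-1}+2\eta$.

**Case 2: $w(z)>\eta$.** Then $\ln(1/w(z))\le L$ and $d(z,i)\le\Phi_{t-1}/\theta$. The first inequality in (11) gives

$$\Phi(\tilde w,i)\le2L+\Phi_{t-1}/\theta\le\max\{\Phi_{t-1},10L/\epsilon\},$$

because $1-1/\theta\ge\epsilon/5$.

Suppose next that the system migrates to $j$. Keeping the proxy $z(\tilde w,i)$ and using (10) gives

$$\Phi(\tilde w,j)\le\Phi(\tilde w,i)+\theta Cq_i+\theta\ell_{ij}.$$

Taking $i$ itself as the candidate and using (11) gives

$$\Phi(\tilde w,j)\le\Phi_{t-1}+L+\theta\ell_{ij}.$$

So, with or without a migration,

$$\Phi(\tilde w,x_t)\le\max\{\Phi_{t-1},10L/\epsilon\}+2\eta+D_t.$$

Finally, the channel input is the label of $z_0=z(\tilde w,x_t)$. This proxy is determined before the labels are drawn, and $\tilde w(z_0)\le\eta$. Proposition 2 gives $w_t(z_0)\ge e^{G_t}\tilde w(z_0)$, with $G_t$ as claimed. Thus $\Phi_t\le\Phi(\tilde w,x_t)-G_t$. ∎

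Let $\Theta(s,t)$ be the sum of $\hat\tau_{ij}$ over the migrations in slots $s+1,\dots,t$. Call slot $t$ *overdue* if

$$\Theta(s,t)\le\beta(t-s)\qquad\text{for all }0\le s<t.$$

For an overdue slot $t$ with $x_t=j$, define its *launch window*

$$I_t=\{t'\in\mathbb Z:\ q_j\le t-t'<q_j/\beta\}.$$

Since $1+\epsilon/2\le1/\beta<2$, we have $\epsilon q_j/2\le|I_t|\le q_j$.

**Proposition 6.** *The window $I_t$ lies in the same period as $t$. For each $t'\in I_t$, with probability at least $1/2$,*

$$\tilde w_{t'}(j)\ge\omega:=e^{-\zeta}(\eta\delta)^{12/\epsilon},$$

*where $\zeta$ depends only on $W$ and $\epsilon$.*

*Proof.* Let the period begin in slot $u$. Then $q_j\le\Theta(u-1,t)\le\beta(t-u+1)$, so every $t'\in I_t$ satisfies $t'\ge u$.

Fix $0\le s<t'$, and suppose that slots $s+1,\dots,t'$ contain the migrations $j_0\to j_1\to\dots\to j_k=j$ with $k\ge1$. Bound the minimum in $D_r$ by $L$ for the first migration and by its other term for the rest. Each of $q_{j_1},\dots,q_{j_{k-1}}$ then appears once, and the final $q_j$ does not. Hence

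$$\sum_{r=s+1}^{t'}D_r\le L+\theta C\big(\Theta(s,t')-q_j\big).$$

Now $\Theta(s,t')=\Theta(s,t)\le\beta(t-s)$, while $q_j\ge\beta(t-t')$ and $\theta\beta\le1-\epsilon/4$. Therefore

$$\sum_{r=s+1}^{t'}D_r\le L+(1-\epsilon/4)\,C\,(t'-s).$$

This also holds when there is no migration in the range. Iterating Proposition 5 yields

$$\Phi_{t'}\le\frac{10L}\epsilon+L+\max_{0\le s<t'}\sum_{r=s+1}^{t'}\big((1-\epsilon/4)C+2\eta-G_r\big).$$

Put $c=\epsilon C/8$. Since $(B+2)\eta\le c$, each summand has conditional mean at most $-c$. The summands lie in an interval of length $4B$. By (4) and a union bound over $s$, the maximum exceeds $\zeta$ with probability at most

$$\sum_{k\ge1}e^{-(\zeta+kc)^2/(8B^2k)}\le e^{-\zeta c/(4B^2)}\sum_{k\ge1}e^{-kc^2/(8B^2)}.$$

Choose $\zeta$ to make this at most $1/2$. The first claim of Proposition 5 completes the proof. ∎

*Proof of Theorem 2(b).* Keep the schedule fixed, and let $O(T)$ be the number of overdue slots up to $T$. The sequence $t-\Theta(0,t)/\beta$ starts at 0 and increases by at most 1 per slot. Its running maximum increases only in overdue slots. Together with (8), this gives

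$$O(T)\ge T-\frac{\Theta(0,T)}\beta\ge T-\frac{\mathrm{Mig}(T)}{\beta R}-\frac{\max h-\min h}\beta. \tag{12}$$

Let $\mathrm{busy}(t')$ be the probability that an earlier exploit is still running in slot $t'$. The exploit launched in any one slot has expected length at most $\sigma$, counting no launch as length 0. So $\sum_{t'\le T}\mathrm{busy}(t')\le\sigma T$.

Let $t$ be overdue with $x_t=j$. By Proposition 6, an exploit on $j$ is launched at $t'\in I_t$ with probability at least

$$\frac{\sigma\omega}{q_j}\Big(\frac12-\mathrm{busy}(t')\Big).$$

These events are disjoint for different $t'\in I_t$, because $|I_t|\le q_j$. Each produces $q_j$ hits in the period before slot $t$. The attack time is independent of the attacker's actions and is at most $q_j$ with probability at least $\delta$. Thus

$$\Pr(t\text{ is compromised})\ge\delta\sigma\omega\Big(\frac\epsilon4-\frac1{q_j}\sum_{t'\in I_t}\mathrm{busy}(t')\Big).$$

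A slot in configuration $j$ belongs to at most $q_j$ windows, all from its own period. Summing over the overdue slots gives

$$\mathbb E\,\mathrm{Loss}(T)\ge\delta\sigma\omega\Big(\frac\epsilon4\,O(T)-\sigma T\Big).$$

Now average over the schedule. If the migration rate is at most $(1-\epsilon)R$, then (12) gives

$$\liminf_T\frac{\mathbb E\,O(T)}T\ge1-\frac{1-\epsilon}\beta\ge\frac\epsilon2.$$

The compromised fraction is therefore at least $\delta\sigma\omega(\epsilon^2/8-\sigma)=\delta\sigma^2\omega$. This is at least $\delta^{13/\epsilon}/\kappa$ for a suitable $\kappa$. ∎

## VI. Examples

**Identical configurations:** If all costs equal $m$ and all attack times equal $a$, then

$$g^*=\min\Big\{1,\ \frac{m}{a+(\ln n)/C}\Big\}.$$

In the regime of Theorem 1, the ideal period is $a+(\ln n)/C$ when $g^*<1$. Doubling the number of configurations adds only $(\ln2)/C$ slots to it.

**Many parameters:** Let a configuration consist of $D$ parameters, where parameter $r$ has $n_r$ values and costs $\mu_r$ to change. Each migration also has an overhead $m_0>0$, and all attack times have the same distribution. Then $K(g)$ has constant row sums, and (1) becomes

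$$\sum_{r=1}^D\ln\big(1+(n_r-1)e^{-C\mu_r/g}\big)=C\big(m_0/g-b(g)\big).$$

This equation has $D$ terms, although $n$ is exponential in $D$. The chain $\hat p$ changes the parameters independently, with odds $(n_r-1)e^{-C\mu_r/g^*}$ for parameter $r$.

For instance, take noiseless binary probes, $n_r=2$, $\mu_r=1$, $m_0=\sqrt D$ and $a=1$. As $D\to\infty$, Theorem 1 gives an optimal cost of $(2+o(1))/\log_2D$.

Compare this with the random sampling baseline of [6]. Its expected cost is unchanged if every $m_{ij}$ is replaced by the mean $\sqrt D+D/2$. By the first example and Theorem 1, it costs at least $1/2-o(1)$ for any period. Maximizing the entropy of each move thus loses an unbounded factor. The quantity that matters is entropy per unit of migration cost.

**Local migrations:** Let $S$ be a connected $d$-regular graph with $d\ge3$ fixed. Let $m_{ij}=\max\{1,\mathrm{dist}(i,j)\}$, and let all attack times equal a fixed $a$.

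If $R\le1/a$ and the row sums of $A$ stay bounded along a sequence of graphs, then $v\equiv1$ satisfies $F_Rv\le v$ for small $\delta$. If $R>1/a$, no solution exists. If the smallest row sum tends to infinity, then for each fixed $\delta$ there is eventually no solution. For constant budgets, Corollary 1 therefore gives the threshold

- $\min\{1/a,\ C/\ln(d-1)\}$ for graphs whose girth tends to infinity;
- $1/a$ for growing tori of fixed dimension.

On tori, however slow the leak, vanishing compromise costs as much as outrunning the exploit itself. At equal degree, the two families have equally many walks of each length from a vertex. Their thresholds can nevertheless differ by an arbitrarily large factor.

## VII. Conclusion

We have solved the joint migration and timing problem to first order against an attacker limited by a noisy probe channel. When each migration pays for many slots, one spectral radius equation gives the optimal cost, the transition probabilities and the periods. Under the triangle inequality, a related fixed point equation gives the critical budget for migrations of any size. In both cases, stationary strategies facing an informed attacker match, to first order, what arbitrary strategies can achieve against a blind one.

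Theorem 2 locates the threshold, but it does not determine the best exponent of the compromised fraction near it. That exponent remains open, as do matching lower bounds for general restricted probes and the case of exploits that work on several configurations.
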